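# Small Order Risk Does Not Certify an Admissible Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** If two probability laws almost satisfy a stochastic order, a small correction makes them satisfy it exactly. We show that this principle fails for operators. On the conditional random ordered transport spaces of Luo and Yang over the cube $[0,1]^d$, nearly order-preserving contractions are close to order-preserving operators if and only if $d=1$ or the probability space is purely atomic. In every other case there are contractions with arbitrarily small order violation, almost surely and on all ordered pairs of inputs, that stay a fixed distance from every order-preserving operator. We also prove that every finite poset with least and greatest elements is a stochastic retract of a four-dimensional grid. This gives the same failure for Markov operators in dimension four, whereas kernels indexed by planar grids can always be repaired. For trajectories we find the worst-case repair distance up to constants. With $n$ laws and pairwise violation $\varepsilon$ in $L^p$, it is $\varepsilon\log^{1/p}\min\{n,1/\varepsilon\}$ for $d=1$ and $\min\{n\varepsilon,\varepsilon^{1/(p+1)}\}$ for $d\ge2$.

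**Keywords:** Optimal transport, stochastic order, Hyers–Ulam stability, shadowing, monotone Markov operators, random probability measures.

## 1. Introduction

Order constraints in distributional learning are usually imposed by a penalty. A trained model then violates the order a little, and one hopes that it approximates a model with no violation. Luo and Yang (2026) introduced conditional random ordered transport spaces (CROTS) as a setting for such models. Their soft-to-hard theorem justifies the penalty for a fixed pair of laws.

For dynamics a step is missing. Their results on monotone iterates need exact order preservation, and their perturbation theorem assumes that the learned contraction lies near an ideal admissible one. Whether a small order risk produces such an operator is left open. We take admissibility of an operator to mean order preservation, and we answer the question.

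> *Pairwise order risk can be arbitrarily small while the cost of making the whole system admissible stays bounded below.*

**The result at a glance.** Call a class of maps *stable* if the distance to the order-preserving maps tends to zero with the order violation, uniformly over the class. For random laws on $[0,1]^d$ over a probability space $(\Omega,\mathcal F,\mathbb P)$, we prove
$$
\boxed{\ \text{contractions are stable}\iff d=1\ \text{ or }\ \mathbb P\text{ is purely atomic.}\ }
$$
In the unstable cases the approximating operator may be nonlinear and discontinuous, and it still cannot come close.

**Guiding example.** Let a short segment of mass slide slowly backward along the top edge of the unit square. Meanwhile a reservoir sends small packets from $(0,0)$ to $(1,1)$, each stopping for one step at $(1,0)$. Over two or more steps, the packets can be rerouted to hide the backward motion, so the laws are exactly ordered. Over one step the violation is tiny. Yet the whole trajectory can be made increasing only at a cost comparable to the total backward drift.

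**How to read the paper.** Table 1 summarizes the results. Section 3 treats trajectories, Section 4 treats laws indexed by evidence, and Section 5 proves the boxed statement. Sections 4 and 5 share one obstruction, Lemma 7. The appendices contain the scalar and planar proofs.

*Table 1: Worst-case repair distance at order violation $\varepsilon$.*

| Object | $d=1$ | $d\ge2$ | Theorem |
|---|---|---|---|
| Trajectory of length $n$ | $\asymp\varepsilon\log^{1/p}\min\{n,1/\varepsilon\}$ | $\asymp\min\{n\varepsilon,\varepsilon^{1/(p+1)}\}$ | 4 |
| Two evidence coordinates | $\le2\sqrt\varepsilon$ | $O(\varepsilon^{1/(5p)})$ | 6 |
| Four or more evidence coordinates | $\le2\sqrt\varepsilon$ | bounded below | 6 |
| Contraction, $\mathbb P$ purely atomic | $\le2\sqrt\varepsilon$ | tends to zero | 10 |
| Contraction, any other $\mathbb P$ | $\le2\sqrt\varepsilon$ | bounded below | 10 |

**Contribution.** The first contribution is the sharp shadowing law for trajectories. The second is the universality of stochastic order in dimension four, and the resulting instability of monotone Markov operators. The third is the complete dichotomy for contractions on CROTS.

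We do not settle three evidence coordinates with $d\ge2$. We also do not claim that the planar exponent or the numerical constants are optimal.

## 2. Background and Positioning

The question is a stability problem in the sense of Hyers and Ulam (1952). For real-valued maps the answer is classical: a function on a poset that decreases by at most $\varepsilon$ on ordered pairs is within $\varepsilon/2$ of an increasing function (see Ubhaya, 1974). The proof takes suprema. That tool is unavailable for multivariate laws, because their stochastic order is not a lattice (Müller and Scarsini, 2006).

Transport measures of order violation are studied by Rioux et al. (2024), Müller and Wiesel (2026), Light (2026), and Luo and Yang (2026). They compare two laws at a time. Kamae and Krengel (1978) and Fill and Machida (2001) study whole families, but assume exact order and ask for a simultaneous ordered coupling. The closest approximation result we know is that of Gerhold and Gülüm (2019), who characterize sequences on the line that lie near a sequence increasing in convex order. To our knowledge the results in Table 1 are new, apart from the elementary scalar and compactness bounds. Borrowed proof ideas are credited where they are used.

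**Assumption 1 (Standing setting).** Throughout, $\mathcal X=[0,1]^d$ has the coordinatewise order and the $\ell^1$ norm $|\cdot|$. We take $p,q\in[1,\infty)$ and $0<\varepsilon\le1/2$.

The distance from $(x,y)$ to the order graph is $|(x-y)_+|$. The violation functional of Luo and Yang is therefore
$$
V_\preceq(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int|(x-y)_+|^p\,d\pi,\qquad v_p=V_\preceq^{1/p}.
$$
We write $\mu\preceq\nu$ when $v_p(\mu,\nu)=0$. We use the following standard facts.

- By Strassen (1965), $\mu\preceq\nu$ if and only if $\int f\,d\mu\le\int f\,d\nu$ for all bounded increasing Borel $f$.
- One has $v_1\le v_p\le W_p$ and $W_p^p\le d^{p-1}W_1$. Gluing gives the triangle inequality for $v_p$. Both $V_\preceq$ and $W_p^p$ are jointly convex under mixtures.
- For $d=1$, the quantile coupling is optimal for both $v_p$ and $W_p$.

The space $\mathcal S_{p,q}$ consists of random laws $\mu:\Omega\to\mathcal P(\mathcal X)$. It carries the almost-sure order and the metric $\mathbf W_{p,q}(\mu,\nu)=(\mathbb E\,W_p(\mu_\omega,\nu_\omega)^q)^{1/q}$.

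**Definition 2 (Defect and repair distance).** For a poset $P$ and a family $F:P\to\mathcal P(\mathcal X)$, set
$$
\Delta_p(F)=\sup_{a\le b}v_p(F_a,F_b),\qquad
\operatorname{Rep}_p(F)=\inf_G\sup_aW_p(F_a,G_a),
$$
where $G$ ranges over order-preserving families. Let $\mathsf M_p(P;\varepsilon)$ be the supremum of $\operatorname{Rep}_p(F)$ over all $F$ with $\Delta_p(F)\le\varepsilon$. For an operator $T$ on $\mathcal S_{p,q}$, set
$$
\Delta_p(T)=\sup_{\mu\preceq\nu}\operatorname*{ess\,sup}_\omega v_p\big((T\mu)_\omega,(T\nu)_\omega\big),\qquad
\operatorname{Rep}_{p,q}(T)=\inf_S\sup_\mu\mathbf W_{p,q}(S\mu,T\mu),
$$
where $S$ ranges over all order-preserving operators.

If $\Delta_p(T)\le\varepsilon$, then $\rho_{\mathcal H}(V_\preceq(T\mu,T\nu))\le\varepsilon^p$ for all $\mu\preceq\nu$ and every monotone, positively homogeneous conditional risk functional with $\rho_{\mathcal H}(1)=1$. Our negative results thus apply to all these risks at once.

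**Lemma 3 (Height).** *Let $P$ be finite and $\Delta_p(F)\le\varepsilon$. There is an increasing $h:P\to[0,d]$ such that, for $a\le b$,*
$$
W_p(F_a,F_b)\le\varepsilon+\big(d^{p-1}(h(b)-h(a)+2\varepsilon)\big)^{1/p}.
$$

*Proof.* Put $m(a)=\int|x|\,dF_a$, and let $(X,Y)$ attain $v_p(F_a,F_b)$. Then
$$
0\le\mathbb E|(Y-X)_+|=m(b)-m(a)+\mathbb E|(X-Y)_+|\le m(b)-m(a)+\varepsilon .
$$
Hence $h(a)=\max_{a'\le a}m(a')$ satisfies $m\le h\le m+\varepsilon$. Split $X-Y$ into its positive and negative parts, and use $|(Y-X)_+|\le d$. ∎

## 3. Ordered Trajectories

A trajectory is a family indexed by $[n]=\{1,\dots,n\}$. Its defect bounds the violation between every earlier and every later time.

**Theorem 4 (Sharp shadowing law).** *Let $n\ge3$.*

*(a) If $d=1$, then, up to absolute constants,*
$$
\mathsf M_p([n];\varepsilon)\asymp\varepsilon\big(\log\min\{n,1/\varepsilon\}\big)^{1/p}.
$$

*(b) If $d\ge2$, then*
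$$
\tfrac1{96}\min\{n\varepsilon,\varepsilon^{1/(p+1)}\}\le\mathsf M_p([n];\varepsilon)\le5d\,\min\{n\varepsilon,\varepsilon^{1/(p+1)}\}.
$$

The bound $n\varepsilon$ needs only consecutive comparisons. On the line, checking all pairs improves it exponentially in $n$. In the plane, checking all pairs gains only a constant factor while $n\le\varepsilon^{-p/(p+1)}$.

*Proof.* Part (a) is proved in Appendix A.

*Upper bound in (b).* Glue optimal couplings of consecutive laws to obtain $X_1,\dots,X_n$. The coordinatewise running maximum $Y_t=\max_{s\le t}X_s$ increases, and
$$
|Y_t-X_t|\le\sum_{s<t}|(X_s-X_{s+1})_+|.
$$
So $\operatorname{Rep}_p(F)\le(n-1)\varepsilon$.

Next put $r=\varepsilon^{p/(p+1)}$ and group times by the value of $\lfloor h/r\rfloor$, with $h$ from Lemma 3. This gives at most $d/r+1$ intervals. Choose one time in each, repair this subsequence, and extend it as a step function. The error is at most
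$$
\varepsilon+(3d^{p-1}r)^{1/p}+d\varepsilon/r\le5d\,\varepsilon^{1/(p+1)}.
$$

*Lower bound in (b).* We use the first two coordinates and set the others to zero. Let $N\ge2$ be even and $0<\gamma\le\frac14N^{-1/p}$. For $t=0,\dots,N$, let $\lambda_t$ be uniform on
$$
[\tfrac12-\gamma t/N,\ \tfrac12+\gamma-\gamma t/N]\times\{1\}.
$$
Let $\kappa_0=\delta_{(0,0)}$. Obtain $\kappa_{t+1}$ from $\kappa_t$ by moving mass $2/N$ from $(0,0)$ to $(1,0)$ if $t$ is even, and from $(1,0)$ to $(1,1)$ if $t$ is odd. Put $F_t=\frac13\lambda_t+\frac23\kappa_t$.

Consecutive laws have violation at most $\gamma/N$. Now let $j=t-s\ge2$, let $f$ be increasing, and put $D=f(1,1)-f(0,0)$. Then
$$
\int f\,d(\lambda_t-\lambda_s)\ge-\frac jND,\qquad
\int f\,d(\kappa_t-\kappa_s)\ge\frac{2\lfloor j/2\rfloor}ND.
$$
Since $4\lfloor j/2\rfloor\ge j$, we get $F_s\preceq F_t$. Thus $\Delta_p(F)\le\gamma/N$.

Let $g(x)$ be $(x_1-\frac12+\gamma)/(2\gamma)$ clipped to $[0,1]$, and let $b=g\,\mathbf 1_{\{x_2\le1/2\}}$. Put $f_t=g-b$ for even $t$ and $f_t=g$ for odd $t$. Each $f_t$ is increasing and has the same integral against $\kappa_t$ and $\kappa_{t+1}$. Therefore
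$$
\sum_{t<N}\int f_t\,d(F_{t+1}-F_t)=\tfrac13\int g\,d(\lambda_N-\lambda_0)=-\tfrac16 .
$$
Suppose $G$ is increasing and $\max_tW_p(F_t,G_t)=R$. Write $e_t=G_t-F_t$. The corresponding sum for $G$ is nonnegative, so summation by parts gives
$$
\tfrac16\le\Big|\int g\,de_0\Big|+\Big|\int g\,de_N\Big|+\sum_{t<N}\Big|\int b\,de_t\Big|.
$$
The function $g$ is $1/(2\gamma)$-Lipschitz. The function $b$ takes values in $[0,1]$ and does not change when a point of $\operatorname{supp}F_t$ moves by less than $1/4$. By Markov's inequality,
$$
\tfrac16\le R/\gamma+N(4R)^p .
$$
If $R<\gamma/12$, both terms are below $1/12$. Hence $R\ge\gamma/12$.

Finally take
$$
N=2\max\{1,\lfloor\tfrac12\min\{n-1,\varepsilon^{-p/(p+1)}\}\rfloor\},\qquad
\gamma=\min\{N\varepsilon,\tfrac14N^{-1/p}\},
$$
and repeat the last law to reach length $n$. Then $\Delta_p(F)\le\varepsilon$ and $\gamma\ge\frac18\min\{n\varepsilon,\varepsilon^{1/(p+1)}\}$. ∎

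On a general poset the couplings cannot all be glued. The violation accumulated along chains still controls the repair.

**Proposition 5 (Repair from chain leakage).** *For any poset $P$ and family $F$, put*
$$
\mathcal L(F)=\sup_{a_0\le\dots\le a_m}\sum_{i<m}v_1(F_{a_i},F_{a_{i+1}}).
$$
*Then $\operatorname{Rep}_1(F)\le2d\sqrt{\mathcal L(F)}$.*

*Proof.* We may assume $r=\sqrt{\mathcal L(F)}\in(0,1)$. Let $\psi(a)$ be the same supremum over chains ending at $a$. Then
$$
0\le\psi\le r^2,\qquad v_1(F_a,F_b)\le\psi(b)-\psi(a)\quad(a\le b).\tag{1}
$$
Let $\tilde F_a$ be the law of $(1-r)X+rU$, where $X\sim F_a$ and $U$ is independent and uniform on $\mathcal X$. Define
$$
G_a=(1-r)\tilde F_a+\frac{\psi(a)}r\,\delta_{\mathbf 1}+\Big(r-\frac{\psi(a)}r\Big)\delta_{\mathbf 0}.
$$
Then $W_1(F_a,G_a)\le2dr$.

Let $f$ be increasing with $f(\mathbf 0)=0$ and $f(\mathbf 1)=1$. The function $x\mapsto\mathbb Ef((1-r)x+rU)$ is increasing and $1/r$-Lipschitz. Hence $\int f\,d(\tilde F_a-\tilde F_b)\le v_1(F_a,F_b)/r$. By (1), $\int f\,d(G_b-G_a)\ge0$ for $a\le b$. ∎

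## 4. Families Indexed by Evidence

We now index laws by $k$ ordered evidence coordinates. Working on finite grids, uniformly in their size, avoids questions of measurability.

**Theorem 6 (Evidence dimension).**

*(a) If $d=1$, then $\mathsf M_p(P;\varepsilon)\le2\sqrt\varepsilon$ for every poset $P$.*

*(b) For all $d$ and $N$, $\mathsf M_1([N]^2;\varepsilon)\le23\,d^{3/2}\varepsilon^{1/5}$. Consequently $\mathsf M_p([N]^2;\varepsilon)\le C_d\,\varepsilon^{1/(5p)}$.*

*(c) There is an absolute $c>0$ such that, for $d\ge2$, $k\ge4$ and every $\varepsilon$,*
$$
\sup_N\mathsf M_p([N]^k;\varepsilon)\ge c.
$$
*If $d\ge4$, then for every $\varepsilon$ some Markov operator $K$ on $\mathcal P(\mathcal X)$ has $\Delta_p(K)\le\varepsilon$ and $\operatorname{Rep}_p(K)\ge c$.*

Parts (a) and (b) are proved in the appendices. Part (c) comes from the identity $\nu(A)+\nu(B)=\nu(A\cap B)+\nu(A\cup B)$. We find four increasing functions that almost satisfy this relation, with no four increasing functions nearby that satisfy it exactly. We then transfer their domain to a grid.

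### 4.1 The obstruction

For $y\in\mathbb R^4$ put $\Lambda y=y_1+y_2-y_3-y_4$. For $n$ a positive multiple of three, let
$$
Z_n=\{z\in\{0,\dots,n\}^4:\Lambda z\in\{0,1\}\},
$$
with the coordinatewise order. Its *edges* are the pairs $z\to z+e_i$ in $Z_n$.

**Lemma 7.** *If $G:Z_n\to\ker\Lambda$ is coordinatewise nondecreasing along every edge, then $\max_z\|G(z)-z\|_\infty\ge n/18$.*

The proof averages over translations, in the spirit of the linearization of retractions by Lindenstrauss (1964).

*Proof.* Write $n=3m$, $H(z)=G(z)-z$ and $R=\max_z\|H(z)\|_\infty$. Let $(z_1,z_2,z_3)$ range over $Q=\{m+1,\dots,2m\}^3$, and put $z_4=z_1+z_2-z_3$. The points $z+e_1$, $z+e_2$, $z-e_3$ and $z-e_4$ lie in $Z_n$, on the layer $\Lambda=1$. Monotonicity gives
$$
H_1(z+e_2)\ge H_1(z),\quad H_2(z+e_1)\ge H_2(z),\quad
H_3(z-e_4)\le H_3(z),\quad H_4(z-e_3)\le H_4(z).
$$
Since $\Lambda H(z)=0$,
$$
H_1(z+e_2)+H_2(z+e_1)-H_3(z-e_4)-H_4(z-e_3)\ge0.
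$$
Average this over $Q$. Points of the layer $\Lambda=1$ are determined by their first three coordinates. In these coordinates $z-e_4$ ranges over $Q$, and the other three points range over unit translates of $Q$. Replacing any of them by $z-e_4$ changes the average by at most $2R/m$. As $\Lambda H(z-e_4)=-1$, we obtain $0\le-1+6R/m$. ∎

We next encode vectors as laws. For $y\in[-1,1]^4$, let $\theta(y)$ be uniform on each of the four quadrants of $[0,1]^2$, with masses
$$
p_{11}=\tfrac14+\tfrac{y_3}{24},\quad
p_{10}=\tfrac14+\tfrac{y_1-y_3}{24},\quad
p_{01}=\tfrac14+\tfrac{y_2-y_3}{24},\quad
p_{00}=\tfrac14-\tfrac{y_1+y_2-y_3}{24}.
$$
These lie in $[\frac18,\frac38]$. Any further state coordinates are zero.

Put $U_1=\{x_1>\frac12\}$, $U_2=\{x_2>\frac12\}$, $U_3=U_1\cap U_2$ and $U_4=U_1\cup U_2$. For $\nu\in\mathcal P(\mathcal X)$ define
$$
\operatorname{Dec}_i(\nu)=24\big(\nu(U_i)-\theta(0)(U_i)\big).
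$$
The map $\operatorname{Dec}$ preserves order and takes values in $\ker\Lambda$. It satisfies $\operatorname{Dec}(\theta(y))=y+(\Lambda y)e_4$.

**Lemma 8 (Encoding).** *For $y,y'\in[-1,1]^4$ and $\nu\in\mathcal P(\mathcal X)$:*

*(a) $W_p(\theta(y),\theta(y'))\le\frac12\|y-y'\|_\infty$.*

*(b) If $y\le y'$, then $v_p(\theta(y),\theta(y'))\le\frac16|\Lambda y-\Lambda y'|$.*

*(c) $\|\operatorname{Dec}(\nu)-y\|_\infty\le120\sqrt{W_1(\nu,\theta(y))}+|\Lambda y|$.*

*Proof.* (a) Changing one of $y_1,y_2,y_3$ by $\delta$ transfers mass $\delta/24$ between adjacent quadrants, in one strip or in two disjoint strips. Along such a strip the marginal density is at least $1/4$. Monotone rearrangement therefore moves each point by at most $\delta/6$. Change the three coordinates in turn.

(b) Put $\delta=|\Lambda y-\Lambda y'|$. Obtain $y''$ from $y'$ by replacing its third coordinate with $\max\{y_3,y_3'-\delta\}$. Then $y_i''\ge y_i$ for $i\le3$, and $y_1''+y_2''-y_3''\ge y_1+y_2-y_3$. The sets $U_i$ correspond to all the nontrivial upper sets of $\{0,1\}^2$, so $\theta(y)\preceq\theta(y'')$. By the proof of (a), $W_p(\theta(y''),\theta(y'))\le\delta/6$.

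(c) Under an optimal coupling, membership in $U_i$ can change only if the point moves by more than $r$, or starts within $r$ of a line $x_j=\frac12$. This has probability at most $W_1/r+6r$. The infimum over $r>0$ is at most $5\sqrt{W_1}$. ∎

### 4.2 Dimension four is universal

**Theorem 9 (Stochastic retraction).** *Let $P$ be a finite poset with least and greatest elements. There are a grid $\mathcal Q=\{0,\dots,M\}^4$ and order-preserving maps*
$$
\pi:\mathcal Q\to P,\qquad \sigma:P\to\mathcal P(\mathcal Q)
$$
*such that $\pi_\#\sigma_a=\delta_a$ for every $a\in P$.*

If the $\sigma_a$ had to be point masses, $P$ would have to be a lattice of order dimension at most four. Randomization removes both restrictions.

The proof encodes each element as a word, by a recursion of Zimin type. It then hides the word in a rectangle, using a one-time pad. Rectangles indexed by two digit prefixes also appear in Pătraşcu's (2011) encoding of butterfly graphs.

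*Proof.* We may assume $B=|P|\ge2$. Fix an order-preserving bijection $\operatorname{rk}:P\to\{0,\dots,B-1\}$, and use it to identify $P$ with $\mathbb Z/B\mathbb Z$ as a set.

*Step 1: words.* A factor of a word is a consecutive subword. Call a word over $P$ *good* if every nonempty factor has a greatest letter. The *value* of a word is:

- the least element of $P$, if the word is empty;
- its greatest letter, if it is nonempty and good;
- the greatest element of $P$, otherwise.

A factor never has a value exceeding or incomparable with that of the whole word, because factors of good words are good.

For $j\ge\operatorname{rk}(a)$ we define a random word $W_j(a)$. For $j=0$ it is the single letter $a$. For $j\ge1$ it is the concatenation
$$
W_j(a)=W_{j-1}(a_1)\,a\,W_{j-1}(a_2)\,a\cdots a\,W_{j-1}(a_B),
$$
with independent subwords given $a_1,\dots,a_B$. If $j>\operatorname{rk}(a)$, all $a_i$ equal $a$. If $j=\operatorname{rk}(a)$, fix a list of length $B$ consisting of the elements strictly below $a$, each at least once. Let $(a_i)$ be a uniformly random cyclic shift of this list.

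By induction, $W_j(a)$ is good and has value $a$. Its length depends only on $j$. Let $N$ be the length for $j=B-1$. The recursion determines nested intervals of $\{1,\dots,N\}$, called *blocks*. Each block of level $j\ge1$ contains $B$ blocks of level $j-1$.

An *$a$-sample* is a pair $(I,W)$, where $I$ is a uniform block of level $\operatorname{rk}(a)$ and $W$ is an independent copy of $W_{\operatorname{rk}(a)}(a)$ written on $I$.

If $a<b$, a $b$-sample can be restricted to an $a$-sample. Choose the sub-block that receives a fixed occurrence of $a$ in the list for $b$. Its index is uniform and independent of its content. Then descend through uniformly chosen sub-blocks to level $\operatorname{rk}(a)$.

*Step 2: rectangles.* Put $M=B^N-1$. For $(\xi,\xi')\in\{0,\dots,M\}^2$, write the base-$B$ digits as $\xi_1,\dots,\xi_N$ and $\xi'_1,\dots,\xi'_N$. Index them in opposite directions, so that $\xi_1$ and $\xi'_N$ are the most significant.

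For a nonempty rectangle, let $i$ be maximal such that $\xi_1,\dots,\xi_i$ are constant on it. Let $l$ be minimal such that $\xi'_l,\dots,\xi'_N$ are constant on it. The rectangle *displays* the word
$$
(\xi_j+\xi'_j\bmod B)_{l\le j\le i},
$$
which is empty if $l>i$. This word is a factor of the word displayed by any smaller nonempty rectangle.

Identify $x\in\mathcal Q$ with the integer rectangle $[x_1,M-x_2]\times[x_3,M-x_4]$. Increasing $x$ shrinks the rectangle. Let $\pi(x)$ be the value of the displayed word, or the greatest element of $P$ if the rectangle is empty. Then $\pi$ preserves order.

*Step 3: the laws.* Draw an $a$-sample $(I,W)$, with $I=\{l,\dots,i\}$. Draw all digits uniformly, subject to $\xi_j+\xi'_j=W_j$ for $j\in I$. Let $\sigma_a$ be the law of the rectangle obtained by fixing exactly $\xi_1,\dots,\xi_i$ and $\xi'_l,\dots,\xi'_N$. This rectangle displays $W$, so $\pi_\#\sigma_a=\delta_a$.

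Let $a<b$. Draw the rectangle for $b$, and restrict its sample to an $a$-sample $(I',W')$. Use the same digits to form the rectangle for $I'$. This rectangle contains the first one.

At each position outside $I'$, it reveals only one digit of the pair $(\xi_j,\xi'_j)$. That digit is uniform whether or not the sum was prescribed, and different positions are conditionally independent. At positions in $I'$, the pair is uniform subject to having sum $W'_j$. The larger rectangle therefore has law $\sigma_a$. This proves $\sigma_a\preceq\sigma_b$. ∎

*Proof of Theorem 6(c).* Take a multiple $n\ge36$ of three with $1/(6n)\le\varepsilon$. Apply Theorem 9 to $Z_n$, and put $F_x=\theta(\pi(x)/n)$. Lemma 8(b) gives $\Delta_p(F)\le\varepsilon$.

Let $G$ preserve order and lie within $R$ of $F$. The mixtures $\bar G_z=\int G_x\,d\sigma_z(x)$ increase with $z\in Z_n$. By convexity, $W_1(\bar G_z,\theta(z/n))\le R$. Apply Lemma 7 to $z\mapsto n\operatorname{Dec}(\bar G_z)$. With Lemma 8(c) this gives
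$$
\tfrac1{18}\le120\sqrt R+\tfrac1n .
$$
So $R\ge c=4320^{-2}$. For $k>4$, let $F$ ignore the extra coordinates.

For $d\ge4$, rescale $\mathcal Q$ into the first four coordinates of $\mathcal X$, and extend $F$ to $\mathcal X$ by rounding down. Put $K\mu=\int F_x\,d\mu(x)$. Convexity of $V_\preceq$ gives $\Delta_p(K)\le\varepsilon$. For any order-preserving operator $S$, repeat the argument with $\bar G_z=S\sigma_z$, using $K\sigma_z=\theta(z/n)$. ∎

## 5. Random Contractions

The Markov operators above are very irregular, so one might expect contractivity to restore stability. It does when the space of inputs is compact. A nonatomic source of randomness leaves enough room to rebuild the obstruction with a fixed Lipschitz constant.

**Theorem 10 (Stability dichotomy).** *Fix $p,q$ and $\alpha\in(0,1)$.*

*(a) If $d=1$, every operator with $\Delta_p(T)\le\varepsilon$ has $\operatorname{Rep}_{p,q}(T)\le2\sqrt\varepsilon$.*

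*(b) If $\mathbb P$ is purely atomic, then $\operatorname{Rep}_{p,q}(T)\to0$ as $\Delta_p(T)\to0$, uniformly over all $\alpha$-contractions.*

*(c) Suppose $d\ge2$ and the nonatomic part of $\mathbb P$ has mass $\beta>0$. For every $\varepsilon$ there is an $\alpha$-contraction $T$ of $\mathcal S_{p,q}$ with*
$$
\Delta_p(T)\le\varepsilon,\qquad \operatorname{Rep}_{p,q}(T)\ge c'(\alpha\beta)^2,
$$
*where $c'>0$ is absolute.*

For (c), we unfold $Z_n$ into a graph that looks locally like a tree, and represent its vertices by events. We then use the tree structure to extend the four coordinate functions to all $[0,1]$-valued random variables. Until the proof of Theorem 10, assume that $\mathbb P$ is nonatomic.

### 5.1 A graph of events

Give every edge of $Z_n$ length $1/(4n)$. This graph is connected, since every nonzero vertex has an incoming edge. Its fundamental group is free, hence residually finite. It therefore has a finite connected covering graph $\Gamma_0$ in which every cycle has length at least $100$. Edges inherit their orientation from $Z_n$. Let $\mathcal E$ be the edge set of $\Gamma_0$, and fix a vertex $o$ over $0$.

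Let $\Gamma$ be the maximal abelian cover of $\Gamma_0$. Its vertices are the integer chains $x\in\mathbb Z^{\mathcal E}$ with boundary $\bar x-o$ for some vertex $\bar x$ of $\Gamma_0$. It has an edge $x\to x+e$ whenever $e\in\mathcal E$ starts at $\bar x$. We view $\Gamma$ as a metric graph with distance $d_\Gamma$. Its balls of radius $20$ are isometrically embedded trees.

For a vertex $x$ lying over $z\in Z_n$, put
$$
\zeta(x)=z/(4n),\qquad h(x)=\textstyle\sum_i\zeta_i(x)\in[0,1].
$$
Extend both functions affinely along edges. Note that $\sum_ex_e=4n\,h(x)$.

**Lemma 11 (Separated events).** *There are events $A_x$, indexed by the vertices of $\Gamma$ and increasing along edges, such that, with $L=768$,*
$$
L\,\mathbb P(A_x\setminus A_y)\ge3\min\{d_\Gamma(x,y)+h(x)-h(y),\,4\}.\tag{2}
$$

Homology covers were used to embed graphs of large girth by Arzhantseva, Guentner and Špakula (2012) and by Ostrovskii (2012). The Poisson step below is an order-preserving analogue of the truncation of $L^1$ metrics in Mendel and Naor (2015).

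*Proof.* Suppose $\|x-y\|_1/(4n)<100$. Then the support of $y-x$ is a forest in $\Gamma_0$, so $y-x$ is the simple path from $\bar x$ to $\bar y$. This path lifts to a path from $x$ to $y$. In all cases, therefore, $\|x-y\|_1/(4n)\ge\min\{d_\Gamma(x,y),100\}$. Writing $t=d_\Gamma(x,y)+h(x)-h(y)$, we get
$$
s:=\frac{\|(x-y)_+\|_1}{4n}
=\frac12\Big(\frac{\|x-y\|_1}{4n}+h(x)-h(y)\Big)\ge\frac12\min\{t,99\}.
$$

A nonatomic probability space supports a Poisson process on $\mathbb R^{\mathcal E}$ with intensity $\exp(\sum_ew_e)\,dw$. Let $A_x$ be the event that it has a point $w\le x/(4n)$. This orthant has mass $e^{h(x)}$, and its intersection with the orthant of $y$ has mass $e^{h(x)-s}$. Thus
$$
\mathbb P(A_x\setminus A_y)=\exp(-e^{h(y)})\Big(1-\exp\big(-e^{h(x)}(1-e^{-s})\big)\Big)
\ge\frac{\min\{s,1\}}{64}\ge\frac{\min\{t,4\}}{256}.\qquad∎
$$

### 5.2 A monotone Lipschitz extension

On a metric tree, order the pairs consisting of a point and a real number by
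$$
(x,s)\sqsubseteq(y,t)\iff \operatorname{dist}(x,y)\le t-s.
$$
Up to reversal, this is the formal-ball order (see Edalat and Heckmann, 1998). The next fact is the familiar property of smallest enclosing balls in trees.

**Lemma 12.** *Every finite nonempty family $(x_j,s_j)$ has a least upper bound $(r,s)$. The point $r$ lies in the subtree spanned by the $x_j$.*

*Proof.* Let $r$ minimize $f(z)=\max_j(s_j+\operatorname{dist}(x_j,z))$ on that subtree, and put $s=f(r)$. For $z\ne r$, some $x_j$ attaining the maximum at $r$ has $r$ on its path to $z$. Otherwise a small move toward $z$ would decrease $f$. Hence $f(z)\ge s+\operatorname{dist}(r,z)$. The upper bounds are exactly the pairs $(z,t)$ with $t\ge f(z)$, which proves the claim. ∎

**Proposition 13 (Four functionals).** *Let $\mathcal U=L^1(\Omega;[0,1])$. There is an order-preserving map $\Phi:\mathcal U\to[-10,10]^4$ such that:*

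*(a) $\|\Phi(u)-\Phi(u')\|_\infty\le21L\|u-u'\|_1$ for all $u,u'$;*

*(b) $0\le\Lambda\Phi\le1/(4n)$;*

*(c) every order-preserving $G:\mathcal U\to\ker\Lambda$ satisfies $\sup_u\|G(u)-\Phi(u)\|_\infty\ge1/72$.*

The constants in (a) and (c) do not depend on $n$, while the error in (b) tends to zero.

*Proof. Step 1: localization.* For vertices $x,y$ put
$$
I_u(x)=L\|(\mathbf 1_{A_x}-u)_+\|_1,\qquad J_u(y)=L\|(u-\mathbf 1_{A_y})_+\|_1 .
$$
Their sum is at least $L\,\mathbb P(A_x\setminus A_y)$. By (2), whenever this sum is below $12$,
$$
d_\Gamma(x,y)\le\tfrac13\big(I_u(x)+J_u(y)\big)+h(y)-h(x).\tag{3}
$$
Set $a(u)=\min\{1,\inf I_u\}$ and $b(u)=\min\{1,\inf J_u\}$. Both are $L$-Lipschitz. The function $a$ decreases with $u$, and $b$ increases. Call $u$ *near* if $a(u)<1$ and $b(u)<1$.

For near $u$, choose $x_0,y_0$ with $I_u(x_0)<1$ and $J_u(y_0)<1$. If $I_u(x)\le10$, then (3) applied to $(x,y_0)$ and $(x_0,y_0)$ gives
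$$
d_\Gamma(x,x_0)\le I_u(x)/3+3<7.\tag{4}
$$
These vertices form a finite set inside a tree. By Lemma 12 we may define $(r(u),s(u))$ as the least upper bound of the pairs
$$
\big(x,\ h(x)-I_u(x)\big),\qquad I_u(x)\le8 .
$$
If $8\le I_u(x)\le10$, then (4) gives $d_\Gamma(x,x_0)\le I_u(x)-2$. The pair for $x$ then lies below the pair for $x_0$. So every vertex set between $\{I_u\le8\}$ and $\{I_u\le10\}$ yields the same least upper bound.

*Step 2: the map on near points.* Define
$$
\Psi_i(u)=\zeta_i(r(u))+\tfrac12\big(s(u)-h(r(u))\big).
$$
By (4), $-1\le s(u)\le8$, so $|\Psi_i|\le5$. Also $\Lambda\Psi=\Lambda\zeta(r)\in[0,1/(4n)]$.

Let $u,u'$ be near, with $\delta:=L\|u-u'\|_1\le1$. Put $\delta_+=L\|(u-u')_+\|_1$, and use primes for quantities attached to $u'$. Both least upper bounds can be computed from the set $\{I_u\le9\}$. Since $I_{u'}\le I_u+\delta_+$, the pair $(r',s'+\delta_+)$ is an upper bound for the family of $u$. Hence
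$$
d_\Gamma(r,r')\le s'-s+\delta_+ .
$$
Along the path from $r$ to $r'$, the coordinate $\zeta_i$ decreases only on edges traversed backward, and at rate at most one. The backward length is $\frac12(d_\Gamma(r,r')+h(r)-h(r'))$. Combining these facts gives
$$
\Psi_i(u)-\Psi_i(u')\le\delta_+/2.\tag{5}
$$

*Step 3: cutoff.* Put $\chi=(1-a)(1-b)$ and
$$
\Phi_i=\chi\Psi_i+5(b-a),
$$
where $\chi\Psi_i=0$ at points that are not near. Then $|\Phi_i|\le10$, and (b) holds.

Take any $u,u'$ with $\delta\le1$, and put $\tau=|a-a'|+|b-b'|\le2\delta$. We have $|\chi-\chi'|\le\tau$. If both points are near, use (5). Otherwise one of $\chi,\chi'$ vanishes. In either case,
$$
\Phi_i(u)-\Phi_i(u')\le\delta_+/2+5\tau+5(b-b')+5(a'-a).
$$
The right side is at most $21\delta$, and it equals zero if $u\le u'$. Subdividing the segment from $u$ to $u'$ removes the restriction on $\delta$. This proves (a) and order preservation.

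*Step 4: no exact repair.* For $u=\mathbf 1_{A_y}$ we have $I_u(y)=J_u(y)=0$. By (3), every pair in the defining family lies below $(y,h(y))$. Therefore $\Phi(\mathbf 1_{A_y})=\zeta(y)$.

Let $G$ be as in (c), at finite distance $R$ from $\Phi$. The map $y\mapsto G(\mathbf 1_{A_y})$ takes values in $\ker\Lambda$, increases along edges of $\Gamma$, and is within $R$ of $\zeta$.

The deck group of $\Gamma\to\Gamma_0$ is abelian, so it has an invariant mean. Averaging with this mean gives a map on $\Gamma_0$ with the same three properties. Now average over the finite fibers of $\Gamma_0\to Z_n$. Each edge lifts to a bijection between fibers, so the properties persist. Multiplying by $4n$ and applying Lemma 7 gives $4nR\ge n/18$. ∎

*Proof of Theorem 10.* Part (a) is proved in Appendix A.3.

For (b), $\mathcal S_{p,q}$ is an at most countable product of compact spaces, and $\mathbf W_{p,q}$ induces the product topology. By Arzelà–Ascoli, any sequence of $\alpha$-contractions has a uniformly convergent subsequence. If the defects tend to zero, continuity of $v_p$ on each atom shows that the limit preserves order. So the repair distances cannot stay bounded below.

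For (c), apply Proposition 13 on the nonatomic part $\Omega_0$, with its normalized measure. For $\mu\in\mathcal S_{p,q}$ and $\omega\in\Omega_0$, put $u_\mu(\omega)=\int x_1\,d\mu_\omega$. The map $\mu\mapsto u_\mu$ preserves order and is $1/\beta$-Lipschitz. Define
$$
T\mu=\theta\big(\kappa\,\Phi(u_\mu)\big),\qquad \kappa=\frac{\alpha\beta}{21L},
$$
viewed as a constant random law. Lemma 8(a) shows that $T$ is an $\alpha$-contraction. Lemma 8(b) gives $\Delta_p(T)\le\kappa/(24n)$. Choose $n\ge36$ so that this is at most $\varepsilon$.

Let $S$ preserve order and lie within $R$ of $T$. For $u\in\mathcal U$, let $\mu^u_\omega$ be the point mass at $(u(\omega),0,\dots,0)$, with $u=0$ off $\Omega_0$. The map
$$
G(u)=\kappa^{-1}\,\mathbb E\operatorname{Dec}\big((S\mu^u)_\omega\big)
$$
preserves order and takes values in $\ker\Lambda$. Proposition 13(c), Lemma 8(c) and Jensen's inequality give
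$$
\frac1{72}\le\frac{120\sqrt R}\kappa+\frac1{4n}.
$$
Hence $R\ge(\kappa/17280)^2$. ∎

## 6. Consequences for Reliable Learning

**The ideal operator is a separate assumption.** By Theorem 10(c), contractivity and a small conditional risk of $V_\preceq(T\mu,T\nu)$ on ordered pairs do not imply closeness to an order-preserving operator. Two outcome coordinates are enough for this to fail. Without a Lipschitz assumption, four ordered covariates are enough as well.

**Small audits miss the obstruction.** Restrict either counterexample to any $m$ inputs. Its chain leakage is at most $m\varepsilon$, so Proposition 5 repairs those outputs within $2d\sqrt{m\varepsilon}$ in $W_1$. Every collection of $o(1/\varepsilon)$ inputs thus admits a repair of vanishing size, although the whole operator does not.

**A relative bound is a valid certificate.** Suppose that for all $\mu\preceq\nu$, almost surely,
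$$
v_1\big((T\mu)_\omega,(T\nu)_\omega\big)\le\varepsilon\,\mathbf W_{1,1}(\mu,\nu).
$$
The right side equals $\psi(\nu)-\psi(\mu)$, where $\psi(\mu)=\varepsilon\,\mathbb E\int|x|\,d\mu_\omega$. So (1) holds with $r^2=d\varepsilon$. Applying the formula of Proposition 5 at each $\omega$ gives
$$
\operatorname{Rep}_{1,q}(T)\le2d^{3/2}\sqrt\varepsilon .
$$
A uniform bound on the violation per unit of input displacement therefore certifies a nearby admissible operator.

## 7. Conclusion

Small pairwise order violation guarantees a nearby admissible system for scalar outcomes, for trajectories and for planar evidence. With multivariate outcomes, it gives no such guarantee for four evidence coordinates, or for contractions of random laws with a nonatomic source of randomness. Bounds on chain leakage or on relative violation restore the guarantee.

Stability for three evidence coordinates remains open. So does the best planar exponent, which for $p=1$ and $d\ge2$ lies between $1/5$ and $1/2$.

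## Appendix A. Proof Details for Scalar Outcomes

### A.1 Upper bound in Theorem 4(a)

Let $X_t$ be the quantile coupling of the $F_t$. Then $\|(X_s-X_t)_+\|_p\le\varepsilon$ for all $s<t$ simultaneously. As in the monotonicity test of Ergün et al. (2000), arrange $[n]$ in a balanced binary search tree. Each node has at most $\log_2n$ proper ancestors.

Starting at the root, define $Y_t$ by clipping $X_t$ to $[Y_l,Y_r]$. Here $l<t<r$ are the nearest ancestors on each side, and a missing bound is $0$ or $1$. The sequence $Y_t$ increases.

By induction, $Y_t\le\max_{s\le t}X_s$ and $Y_t\ge\min_{s\ge t}X_s$, where $s$ ranges over $t$ and its ancestors. Thus $|Y_t-X_t|$ is at most the largest violation between $t$ and an ancestor. It follows that
$$
\operatorname{Rep}_p(F)\le\varepsilon(\log_2n)^{1/p}.\tag{6}
$$

Put $N=\lfloor\varepsilon^{-p}\rfloor+2$ and $R=\varepsilon(\log_2N)^{1/p}\ge\varepsilon$. Start at time $1$, and repeatedly select the first later law at $W_p$ distance more than $3R$ from the last selected law.

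Suppose $N$ laws are selected. Repair them by (6). Consecutive repaired laws are ordered and more than $\varepsilon$ apart, so their means differ by more than $\varepsilon^p$. This is impossible, since $(N-1)\varepsilon^p>1$.

Hence fewer than $N$ laws are selected. Repairing them and extending as a step function gives $\operatorname{Rep}_p(F)\le4R\le C\varepsilon\log^{1/p}(1/\varepsilon)$.

### A.2 Lower bound in Theorem 4(a)

We use bit-flip sequences of the kind used in lower bounds for monotonicity testing (Chakrabarty and Seshadhri, 2014). Put
$$
J=\max\{1,\lfloor\tfrac13\log_2\min\{n,1/\varepsilon\}\rfloor\},\qquad a=\varepsilon J^{1/p}.
$$
Then $2^J\le n$ and $aJ2^J\le1$. For $0\le t<2^J$ and $0\le j<J$, set
$$
x_j(t)=a\big(j2^J+(\lfloor t/2^j\rfloor\oplus1)\big),\qquad F_t=\frac1J\sum_j\delta_{x_j(t)},
$$
where $\oplus1$ flips the last binary digit.

For $s<t$, the inequality $x_j(s)>x_j(t)$ holds only when $j$ is the highest bit at which $s$ and $t$ differ. The difference is then $a$. So $\Delta_p(F)\le aJ^{-1/p}=\varepsilon$.

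On $(j/J,(j+1)/J)$, the quantile function of $F_t$ equals $x_j(t)$. Pair the times that differ only in bit $j$. On each pair $x_j$ falls by $a$, whereas the quantiles of an increasing trajectory do not fall. Averaging over times and quantile levels gives $\operatorname{Rep}_p(F)\ge a/2$. Repeat the last law to reach length $n$. ∎

### A.3 Theorems 6(a) and 10(a)

Let $Q_a$ be the quantile function of $F_a$, extended by $1$ on $[1,\infty)$. Put $r=\varepsilon^{p/2}$. For $a'\le a$, integrating the violation over $[s,s+r]$ shows that
$$
Q_{a'}(s)\le Q_a(s+r)+\varepsilon r^{-1/p}.
$$
The inequality is trivial when $s+r\ge1$.

The functions $\bar Q_a=\sup_{a'\le a}Q_{a'}$ are nondecreasing in $s$ and in $a$. They define an order-preserving family, and $\bar Q_a\ge Q_a$. Since $\int_0^1(Q_a(s+r)-Q_a(s))\,ds\le r$,
$$
\|\bar Q_a-Q_a\|_p\le r^{1/p}+\varepsilon r^{-1/p}=2\sqrt\varepsilon .
$$

For an operator, take the essential supremum in $L^0(\Omega\times(0,1))$ of the quantile functions of $T\mu'$ over $\mu'\preceq\mu$. It is the supremum of a countable subfamily. It is therefore nondecreasing in $s$ and satisfies the same bound almost surely. ∎

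## Appendix B. Proof Details for Planar Evidence

We prove Theorem 6(b) by rounding the evidence so that the chain leakage becomes small. Let $\Delta_1(F)\le\varepsilon$, and place the grid in $[0,1]^2$. Put $\delta=\varepsilon^{1/5}$ and $M=\lceil\varepsilon^{-2/5}\rceil$.

### B.1 Interpolation and cells

Extend $F$ and the height $h$ of Lemma 3 to $\mathbb R^2$. To do so, clip to the square and interpolate bilinearly, using mixtures for $F$. Bilinear interpolation is the expectation of a random order-preserving rounding. By convexity, for $x\le y$,
$$
v_1(F_x,F_y)\le\varepsilon,\qquad W_1(F_x,F_y)\le h(y)-h(x)+3\varepsilon.\tag{7}
$$
Add $x_1+x_2$ to $h$. Then (7) persists, $h$ is Lipschitz, and $h$ is an increasing bijection onto $\mathbb R$ along every axis-parallel line. On the square, $0\le h\le d+2$.

Divide the plane into consecutive slabs $\{t\le h\le t+\delta\}$. In each slab draw a zigzag. From a point $b_j$ on the lower boundary, go right to a point $c_j$ on the upper boundary, then down to $b_{j+1}$ on the lower boundary. Continue in both directions. The segment lengths are bounded below, so both coordinates of the zigzag exhaust $\mathbb R$.

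The zigzag cuts the slab into *lower* and *upper cells*, respectively
$$
\{x\le c_j:h(x)\ge t\}\qquad\text{and}\qquad\{x\ge b_j:h(x)\le t+\delta\}.
$$
Each cell has one horizontal and one vertical leg on the zigzag, and lies in the rectangle spanned by them. Choose the slab levels and the starting points of the zigzags so that no grid point lies on a cell boundary. Only countably many choices are excluded.

### B.2 Rounding

Divide each leg into $M$ pieces of height increment $\delta/M$. This gives $M+1$ abscissae and $M+1$ ordinates for each cell. In a lower cell, let $\phi$ round both coordinates up to these values. In an upper cell, let it round both down.

Within each cell, $\phi$ preserves order and stays in the cell. It changes value at most $2M$ times along a chain. On a leg it changes $h$ by at most $\delta/M$. On the original grid put $F'_x=F_{\phi(x)}$. By (7), $W_1(F_x,F'_x)\le\delta+3\varepsilon$.

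### B.3 Leakage

Join a chain of grid points by an increasing polygonal path. The path can leave a lower cell only through a leg, which also belongs to an upper cell. It can leave an upper cell only at the top of the slab, which is covered by the lower cells of the next slab. The path therefore splits into at most $2((d+2)/\delta+2)\le10d/\delta$ arcs, each in one cell.

For an arc from $x$ to $y$, list $x$, the successive values of $\phi$ along the arc, and $y$. Concatenate these lists, omitting the two unrounded endpoints of the whole path. By the triangle inequality, the leakage of $F'$ on the chain is at most the sum of $v_1$ for $F$ along this list.

On each arc, the steps between values of $\phi$ cost at most $2M\varepsilon$. The two end steps are bounded by (7).

- In a lower cell, the first step is upward and costs at most $\varepsilon$. The last step lies on a leg and costs at most $\delta/M+3\varepsilon$.
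- In an upper cell, the first step lies on a leg and the last step is upward. The same two bounds apply.

Therefore
$$
\mathcal L(F')\le\frac{10d}\delta\Big((2M+4)\varepsilon+\frac\delta M\Big)\le90\,d\,\varepsilon^{2/5}.
$$
Proposition 5 now gives
$$
\operatorname{Rep}_1(F)\le\delta+3\varepsilon+2d\sqrt{90d}\;\varepsilon^{1/5}\le23\,d^{3/2}\varepsilon^{1/5}.
$$
The bound for general $p$ follows from $v_1\le v_p$ and $W_p^p\le d^{p-1}W_1$. ∎

## References

G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22:22–36, 2012.

D. Chakrabarty and C. Seshadhri. An optimal lower bound for monotonicity testing over hypergrids. *Theory of Computing*, 10:453–464, 2014.

A. Edalat and R. Heckmann. A computational model for metric spaces. *Theoretical Computer Science*, 193:53–73, 1998.

F. Ergün, S. Kannan, S. R. Kumar, R. Rubinfeld, and M. Viswanathan. Spot-checkers. *Journal of Computer and System Sciences*, 60:717–751, 2000.

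J. A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Annals of Probability*, 29:938–978, 2001.

S. Gerhold and I. C. Gülüm. Peacocks nearby: approximating sequences of measures. *Stochastic Processes and their Applications*, 129:2406–2436, 2019.

D. H. Hyers and S. M. Ulam. Approximately convex functions. *Proceedings of the American Mathematical Society*, 3:821–828, 1952.

T. Kamae and U. Krengel. Stochastic partial ordering. *Annals of Probability*, 6:1044–1049, 1978.

B. Light. Tractable relaxations of multivariate stochastic dominance via optimal transport and CVaR. arXiv:2607.29560, 2026.

J. Lindenstrauss. On nonlinear projections in Banach spaces. *Michigan Mathematical Journal*, 11:263–287, 1964.

L. Luo and J. Yang. Conditional random ordered transport spaces. arXiv:2606.08113, 2026.

M. Mendel and A. Naor. Expanders with respect to Hadamard spaces and random graphs. *Duke Mathematical Journal*, 164:1471–1548, 2015.

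A. Müller and M. Scarsini. Stochastic order relations and lattices of probability measures. *SIAM Journal on Optimization*, 16:1024–1043, 2006.

A. Müller and J. Wiesel. Almost stochastic dominance via optimal transport. arXiv:2607.28215, 2026.

M. I. Ostrovskii. Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 262:3548–3555, 2012.

M. Pătraşcu. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 40:827–847, 2011.

G. Rioux, A. Nitsure, M. Rigotti, K. Greenewald, and Y. Mroueh. Multivariate stochastic dominance via optimal transport and applications to models benchmarking. In *Advances in Neural Information Processing Systems*, 2024.

V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

V. A. Ubhaya. Isotone optimization I. *Journal of Approximation Theory*, 12:146–159, 1974.
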